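# ON THE STABILIZING EFFECT OF THE SECANT UPDATE IN BROYDEN-LIKE METHODS WITH AVERAGED NONDIFFERENTIABLE TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's Broyden-like method for $f(x)+g(x)=0$ applies the secant update to the differentiable term $f$ only. Its global convergence condition also covers the method with no update at all, so we ask what the update contributes. Let $f(x)=Ax$ in a Hilbert space, let $-A^{-1}g$ be $\alpha$-averaged with a fixed point, and let $\|A^{-1}B_0-I\|\le b<1$. Without updates, the iteration can diverge exponentially for every $b>0$. If $2b+\alpha<1$, every secant update that preserves the error bound drives the residual to zero at a dimension-free rate $k^{-1/2+O(b^2)}$. For this class of updates, the threshold and the leading term of the loss in the exponent are sharp. Under the same condition, Broyden's update with finite memory gives weak convergence and the rate $o(k^{-1/2})$. With full memory this remains true if the initial error is Hilbert–Schmidt. For $\alpha=2/3$, however, every sequence of singular values in $(0,1/8]$ that is not square summable admits an example with unbounded iterates. A local theorem for nonlinear $f$ is also proved.

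*Key words and phrases:* Broyden-like methods, nondifferentiable terms, averaged operators, limited memory, dimension-free convergence.

## 1. Introduction

Chen (1990) proposed the iteration

$$
\begin{aligned}
x_{k+1}&=x_k-B_k^{-1}F(x_k),\\
B_{k+1}&=B_k+(t_k-B_ks_k)s_k^t/s_k^ts_k,\\
s_k&=x_{k+1}-x_k,\qquad t_k=f(x_{k+1})-f(x_k),
\end{aligned}\tag{1.1}
$$

for an equation

$$F(x)=f(x)+g(x)=0,\qquad x\in D,\tag{1.2}$$

in which only $f$ is differentiable. For $g=0$ it is the method of Broyden (1965). When $f(x)=Ax$, Chen's Corollary 2.2 gives global convergence in $R^n$ if $3\hat b+\hat e<1$, where $\hat b=\|B_0^{-1}A-I\|$ and $\hat e$ is a Lipschitz constant of $B_0^{-1}g$.

The frozen iteration $B_k\equiv B_0$ already converges under the weaker condition $\hat b+\hat e<1$. The usual reward for updating, superlinear convergence, is generally lost because $B_k$ ignores $g$. Moreover, in high dimension a moderate number of rank-one corrections cannot recover $A$. Is there, then, any convergence that is due to the update, and does it persist when the dimension is too large for $A$ to be learned?

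We answer this question for problems in which $T=-A^{-1}g$ need not be a contraction. We assume that $T$ has a fixed point and is $\alpha$-averaged, that is, $T=(1-\alpha)I+\alpha N$ with $N$ nonexpansive and $0<\alpha<1$. Solvable monotone affine variational inequalities can be written in this way. The exact iteration $B_k\equiv A$ is then the Krasnoselskii–Mann iteration, which converges weakly with residual $o(k^{-1/2})$ (see Davis and Yin (2016)). For $\|A^{-1}B_0-I\|\le b$, with $b>0$ and $2b+\alpha<1$, the worst-case behavior in Hilbert space is as follows.

| Secant pairs kept | Residual | Iterates |
|---|---|---|
| none | can grow exponentially, even in $R^2$ | can grow exponentially |
| the last $m$, $1\le m<\infty$ | $o(k^{-1/2})$ | converge weakly |
| all, as in (1.1) | $O(k^{-(1-q^2)/2})$ | can be unbounded (shown for $\alpha\ge2/3$) |

Here $q=\alpha b/(\alpha b+1-\alpha-2b)<1$. The residual bound in the last row uses only the error bound on $B_k$ and the latest secant equation.

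Earlier results on inexact or quasi-Newton versions of such iterations control the error by other means. Rockafellar (1976) assumed summable errors. Solodov and Svaiter (1999) allowed a constant relative error but added a correction step. Combettes and Vũ (2014) imposed a summability condition on the changes of the metric. Themelis and Patrinos (2019) and Zhang *et al.* (2020) safeguarded their quasi-Newton steps. Bredies and Sun (2015) needed no error control, but used a fixed symmetric preconditioner that dominates the operator. Maharramov (2026) carried quasi-Newton models between the subproblems of Douglas–Rachford splitting.

The closest work is that of Gu and Yamashita (2019), who applied BFGS updates to the linear part of the alternating direction method of multipliers. They proved convergence when the updates are stopped, or damped by summable factors. For $g=0$, the role of Hilbert–Schmidt and compact initial errors in superlinear convergence was studied by Sachs (1986) and Griewank (1987). We know of no earlier result in which the secant equation itself replaces the safeguard, with constants independent of the dimension.

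Section 2 contains the convergence theorems, including a local one for nonlinear $f$. Section 3 gives an application and the examples that establish sharpness.

## 2. Convergence analysis

We work in a real Hilbert space $H$, which may be $R^n$. We write $s^t$ for the functional $\langle s,\cdot\rangle$ and $\|\cdot\|_F$ for the Hilbert–Schmidt (Frobenius) norm. The orthogonal projection onto the span of $s_k$ is denoted by $P_k$. If $s_k=0$, then $x_k$ is a solution and the update is skipped. Except in Theorem 2.4, $D=H$ and $f(x)=Ax$, where $A$ and $A^{-1}$ are bounded.

Put $R=A^{-1}F$, $T=I-R$ and $\kappa=(1-\alpha)/\alpha$. The map $T$ is $\alpha$-averaged on $D$ exactly when

$$2\langle Rx-Ry,x-y\rangle\ge(1+\kappa)\|Rx-Ry\|^2,\qquad x,y\in D.\tag{2.1}$$

In that case $\|Rx-Ry\|\le2\|x-y\|$, and for every solution $x^*$,

$$\|Tx-x^*\|^2\le\|x-x^*\|^2-\kappa\|Rx\|^2.\tag{2.2}$$

For any iteration $x_{k+1}=x_k-B_k^{-1}F(x_k)$ we set

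$$E_k=A^{-1}B_k-I,\quad r_k=Rx_k,\quad p_k=E_ks_k,\quad \delta_k=r_{k+1}-r_k,\quad d_k=\|x_k-x^*\|.$$

Then

$$s_k=-r_k-p_k,\qquad x_{k+1}=Tx_k-p_k.\tag{2.3}$$

For $0<b<1$, we call the iteration a *$b$-secant iteration* if

$$\|E_k\|\le b\quad\text{and}\quad E_{k+1}s_k=0,\qquad k\ge0 .$$

The second condition is the secant equation $B_{k+1}s_k=t_k$. For (1.1) we have $E_{k+1}=E_k(I-P_k)$, so (1.1) is well defined and is a $b$-secant iteration whenever $\|E_0\|\le b$. The same holds for the *method with memory $m\ge1$*, which forms $B_{k+1}$ from $B_0$ by applying the update with the last $m$ pairs $(s_j,t_j)$ in order. For that method,

$$E_{k+1}=E_0(I-P_{k+1-m})\cdots(I-P_k),\tag{2.4}$$

where factors with negative index are omitted.

When $2b+\alpha<1$, we put

$$\beta=\frac b{1-2b},\qquad L=\frac{\kappa-2\beta}{\beta^2},\qquad M=\frac{(1+\beta)(\kappa-\beta)}{\beta^2},\qquad V_k=\|r_k\|^2+M\|p_k\|^2 .$$

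The condition $2b+\alpha<1$ gives $2\beta<\kappa$, so $L$ and $M$ are positive. If $\|E_k\|\le1/2$, then (2.3) yields

$$\|p_k\|\le\|r_k\|,\qquad\|s_k\|\le2\|r_k\|,\qquad\|r_k\|^2\le V_k\le(1+M)\|r_k\|^2 .$$

The letter $C$ denotes positive constants that depend only on $\alpha$ and $b$.

**LEMMA 2.1.** *Let $T$ be $\alpha$-averaged on $D$, $2b+\alpha<1$ and $x_k,x_{k+1}\in D$. Suppose that, for some $\eta\ge0$,*

$$\|p_{k+1}\|^2\le\Big(\frac b{1-b}\Big)^2(\|\delta_k\|+\|p_k\|)^2+\eta .\tag{2.5}$$

*Then*

$$V_k-V_{k+1}+M\eta\ge L\|p_k\|^2+\beta^{-1}\|\beta\delta_k+p_k\|^2+c_k,\tag{2.6}$$

*where $c_k=2\langle\delta_k,s_k\rangle-(1+\kappa)\|\delta_k\|^2\ge0$. Every $b$-secant iteration satisfies (2.5) with $\eta=0$.*

PROOF. We have $p_{k+1}=E_{k+1}(s_{k+1}-s_k)+E_{k+1}s_k$ and $s_{k+1}-s_k=-\delta_k+p_k-p_{k+1}$. Hence $\|E_{k+1}\|\le b$ implies

$$(1-b)\|p_{k+1}\|\le b(\|\delta_k\|+\|p_k\|)+\|E_{k+1}s_k\|,\tag{2.7}$$

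which proves the last assertion.

The inequality $c_k\ge0$ is (2.1). From $r_k=-s_k-p_k$ we obtain

$$\|r_{k+1}\|^2-\|r_k\|^2=-\kappa\|\delta_k\|^2-2\langle\delta_k,p_k\rangle-c_k .\tag{2.8}$$

Since $b/(1-b)=\beta/(1+\beta)$ and $(u+v)^2\le(1+\beta)(u^2+v^2/\beta)$, inequality (2.5) gives

$$\|p_{k+1}\|^2\le\frac{\beta^2\|\delta_k\|^2+\beta\|p_k\|^2}{1+\beta}+\eta .$$

Therefore

$$M(\|p_{k+1}\|^2-\|p_k\|^2)\le(\kappa-\beta)\|\delta_k\|^2-(L+\beta^{-1})\|p_k\|^2+M\eta .$$

Adding this to (2.8) proves (2.6). □

**THEOREM 2.1.** *Let $T$ be $\alpha$-averaged, let $x^*$ be a solution of (1.2), and let $2b+\alpha<1$. Put*

$$q=\frac{\alpha b}{\alpha b+1-\alpha-2b}<1 .$$

*Then every $b$-secant iteration, in particular (1.1) with $\|E_0\|\le b$, satisfies*

$$\|r_k\|^2\le Cd_0^2\,(k+1)^{q^2-1},\qquad d_k^2\le Cd_0^2\,(k+1)^{q^2}$$

*for every starting point $x_0$.*

PROOF. By (2.2) and (2.3),

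$$d_{k+1}^2\le d_k^2-\kappa V_k+2d_k\|p_k\|+(1+\kappa M)\|p_k\|^2 .$$

Define

$$\nu=\kappa+1/L,\qquad\tau_k=\nu(k+1)+(1+\kappa M)/L,\qquad W_k=d_k^2+\tau_kV_k .$$

Lemma 2.1 gives $V_{k+1}\le V_k-L\|p_k\|^2$, so

$$\tau_{k+1}V_{k+1}\le(\tau_k+\nu)V_k-\tau_kL\|p_k\|^2.$$

It follows that

$$
\begin{aligned}
W_{k+1}-W_k&\le V_k/L+2d_k\|p_k\|-\nu L(k+1)\|p_k\|^2\\
&\le\frac{V_k}L+\frac{d_k^2}{\nu L(k+1)}\le\frac{W_k}{\nu L(k+1)} .
\end{aligned}
$$

Now $\nu L=(\kappa-\beta)^2/\beta^2=q^{-2}$. Hence

$$W_k\le W_0\prod_{j=1}^k(1+q^2/j)\le3W_0(k+1)^{q^2}.$$

Since $W_0\le Cd_0^2$, both estimates follow. □

*Remark 1.* Suppose that $A$ and $B_0$ are symmetric and positive definite, and use the inner product $\langle Ax,y\rangle$. The DFP update replaces $X=A^{-1}B_k$ by $(I-P_k)X(I-P_k)+P_k$, and the BFGS update does the same to $X=B_k^{-1}A$. Both preserve $\|E_k\|\le b$. Theorem 2.1 therefore covers them, without damping, if $T$ is averaged in this inner product.

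To study the iterates themselves we need a standard fact.

**LEMMA 2.2.** *Let $T:H\to H$ be nonexpansive and have a fixed point. If $\|x_k-Tx_k\|\to0$ and $\|x_k-x^*\|$ converges for each fixed point $x^*$, then $\{x_k\}$ converges weakly to a fixed point.*

PROOF. This is Opial's lemma combined with the demiclosedness of $I-T$; see Opial (1967) or Bauschke and Combettes (2017). □

**THEOREM 2.2.** *Let $T$ be $\alpha$-averaged, let $x^*$ be a solution of (1.2), and let $\|E_0\|\le b$ with $2b+\alpha<1$. Then the method with memory $m\ge1$ converges weakly to a solution from every $x_0$. Moreover,*

$$d_k\le Cm\,d_0,\qquad\|r_k\|\le\frac{Cm\,d_0}{\sqrt{k+1}},\qquad\|r_k\|=o(k^{-1/2}).$$

PROOF. We first show that the errors $p_k$ telescope, up to a summable remainder. Put $a_k=\sqrt{V_k}$ and $\varphi_k=\sqrt{1-V_{k+1}/V_k}$, with $\varphi_k=0$ if $V_k=0$. The sequence $\{a_k\}$ is nonincreasing, and

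$$\sum_k\varphi_k^2a_k\le2\sum_k(a_k-a_{k+1})\le2a_0\le Cd_0 .\tag{2.9}$$

By (2.6) and (2.7),

$$\|p_k\|+\|\delta_k\|+\|p_{k+1}\|+\|s_{k+1}-s_k\|\le C\varphi_ka_k,\qquad0\le\langle\delta_k,s_k\rangle\le C\varphi_k^2a_k^2 .\tag{2.10}$$

We claim that

$$\|P_{k+1}-P_k\|\le C\varphi_k,\qquad\|P_k\delta_k\|\le C\varphi_k^2a_k .\tag{2.11}$$

We may assume $a_k>0$. By (2.3) and (2.10), $a_k\le\|s_k\|+C_1\varphi_ka_k$ with $C_1=C_1(\alpha,b)$. If $\varphi_k\ge1/(2C_1)$, then (2.11) follows from $\|P_{k+1}-P_k\|\le1$ and (2.10). Otherwise $\|s_k\|\ge a_k/2$, and (2.11) follows from (2.10) together with

$$\|P_{k+1}-P_k\|\le\frac{\|s_{k+1}-s_k\|}{\|s_k\|},\qquad\|P_k\delta_k\|=\frac{\langle\delta_k,s_k\rangle}{\|s_k\|}.$$

Let $h_k=(I-P_k)s_{k+1}=(I-P_k)(s_{k+1}-s_k)$, so that $\|h_k\|\le C\varphi_ka_k$. Using $s_j=-P_jr_j-P_jp_j$, we find

$$
\begin{aligned}
h_k&=s_{k+1}-s_k+P_k(\delta_k+p_{k+1}-p_k)\\
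&=P_kr_k-P_{k+1}r_{k+1}+P_k\delta_k+(P_k-P_{k+1})p_{k+1}.
\end{aligned}\tag{2.12}
$$

The last two terms have norm at most $C\varphi_k^2a_k$.

By (2.4), $p_{k+1}$ is obtained from $h_k$ by applying $I-P_j$ for $j=k-1,\dots,k+1-m$, and then $E_0$. The factor $I-P_j$ acts on a vector $u$ with $P_{j+1}u=0$ and $\|u\|\le\|h_k\|$. It therefore changes $u$ by

$$\|(P_j-P_{j+1})u\|\le C\varphi_j\varphi_ka_k\le C(\varphi_j^2a_j+\varphi_k^2a_k).$$

With (2.9), this gives $\sum_k\|p_{k+1}-E_0h_k\|\le Cm\,d_0$. Define $z_0=0$ and $z_{k+1}=-E_0P_kr_k$. In view of (2.12), we have shown that

$$p_k=z_{k+1}-z_k+\varepsilon_k,\qquad\sum_{k\ge0}\|\varepsilon_k\|\le Cm\,d_0 .$$

The shifted points $y_k=x_k+z_k$ satisfy $y_{k+1}=y_k-r_k-\varepsilon_k$, and $\|z_k\|\le b\|r_{k-1}\|$, where $r_{-1}=0$. This recursion has the form of the extragradient step of Solodov and Svaiter (1999), although the method never computes $y_k$. By (2.1),

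$$
\begin{aligned}
\|y_k-r_k-x^*\|^2&\le\|y_k-x^*\|^2-\kappa\|r_k\|^2-2\langle z_k,r_k\rangle\\
&\le\|y_k-x^*\|^2-(\kappa-b)\|r_k\|^2+b\|r_{k-1}\|^2 .
\end{aligned}
$$

Since $\kappa>2\beta>2b$, we may define $Y_k\ge0$ by

$$Y_k^2=\|y_k-x^*\|^2+b\|r_{k-1}\|^2+(\kappa-2b)\sum_{j<k}\|r_j\|^2 .$$

The preceding estimate and the triangle inequality give $Y_{k+1}\le Y_k+\|\varepsilon_k\|$. Hence $Y_k$ converges and $Y_k\le Cm\,d_0$. Consequently $\sum V_k\le Cm^2d_0^2$, $d_k\le Cm\,d_0$, $z_k\to0$, and $d_k$ converges. As $\{V_k\}$ is nonincreasing, $(k+1)V_k\le Cm^2d_0^2$ and $kV_k\to0$. The solution $x^*$ was arbitrary, so Lemma 2.2 applies. □

For full memory, the Frobenius norm argument of Broyden *et al.* (1973) gives the following sufficient condition. The harder fact, that it cannot be weakened, is Theorem 3.1.

**THEOREM 2.3.** *Let $T$ be $\alpha$-averaged and let $x^*$ be a solution of (1.2). If $\|E_0\|\le b<1$ and $\|E_0\|_F<\infty$, then (1.1) converges weakly to a solution from every $x_0$, $\|r_k\|=o(k^{-1/2})$, and*

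$$d_k\le d_0\exp\Big(\frac{\|E_0\|_F^2}{\kappa(1-b)^2}\Big).$$

PROOF. Put $\eta_k=\|E_kP_k\|_F/(1-b)$. Since $\|E_{k+1}\|_F^2=\|E_k\|_F^2-\|E_kP_k\|_F^2$ and $\|s_k\|\le\|r_k\|/(1-b)$,

$$\sum_k\eta_k^2\le\frac{\|E_0\|_F^2}{(1-b)^2},\qquad\|p_k\|\le\eta_k\|r_k\| .$$

The Cauchy–Schwarz inequality and (2.2) give

$$d_{k+1}^2\le(\|Tx_k-x^*\|+\eta_k\|r_k\|)^2\le\Big(1+\frac{2\eta_k^2}\kappa\Big)\Big(d_k^2-\frac\kappa2\|r_k\|^2\Big).$$

This proves the bound on $d_k$, the convergence of $d_k$, and $\sum\|r_k\|^2<\infty$. By (2.8), $\|r_{k+1}\|^2\le(1+\eta_k^2/\kappa)\|r_k\|^2$. Thus $k\|r_k\|^2$ is at most a fixed multiple of $\sum_{j\ge k/2}\|r_j\|^2$, which tends to zero. Lemma 2.2 completes the proof. □

We finally allow $f$ to be nonlinear. The admissible error $b$ in the next theorem does not shrink as the contraction factor $e$ approaches $1$.

**THEOREM 2.4.** *Let $D$ be the closed ball of radius $\rho$ about a solution $x^*$ of (1.2), and let $A=f'(x^*)$ be boundedly invertible. Suppose that $T=I-A^{-1}F$ is $\alpha$-averaged on $D$ and that, for $x,y\in D$,*

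$$\|A^{-1}(f'(x)-f'(y))\|\le K\|x-y\|,\qquad\|Tx-x^*\|\le e\|x-x^*\|,\quad 0\le e<1 .$$

*Let $\|E_0\|\le b$ with $2b+\alpha<1$. There is $c>0$, depending only on $\alpha$ and $b$, such that if $Kd_0\le c(1-e)$ and $d_0\le c\rho\sqrt{1-e}$, then (1.1) is well defined and*

$$(1-e)d_k^2+\|r_k\|^2\le C\,(1-c(1-e))^k\,d_0^2 .$$

PROOF. Fix $b<b_1<b_2$ with $2b_2+\alpha<1$, and form $L$, $M$ and $V_k$ with $b_2$. Put

$$\mu=1-e,\qquad\tau=\frac{5+\kappa M}{L\mu},\qquad W_k=d_k^2+\tau V_k,\qquad \bar c=\min\Big\{\frac14,\frac{\kappa L}{4(5+\kappa M)}\Big\}.$$

Assume inductively that $x_j\in D$, $\|E_j\|\le b_1$ and $W_j\le(1-\bar c\mu)^jW_0$ for $j\le k$. Since $W_0\le Cd_0^2/\mu$ and $\|s_j\|^2\le4W_j/\tau$,

$$\sum_{j\le k}\|s_j\|\le Cd_0/\mu,\qquad d_j\le Cd_0/\sqrt\mu\quad(j\le k+1).$$

Thus $x_{k+1}\in D$ if $c$ is small. The identity

$$B_{j+1}-f'(x_j)=(B_j-f'(x_j))(I-P_j)+(t_j-f'(x_j)s_j)s_j^t/s_j^ts_j$$

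yields the bounded deterioration estimate of Dennis (1971),

$$\|E_{k+1}\|\le b+Kd_0+Kd_{k+1}+\frac{3K}2\sum_{j\le k}\|s_j\|\le b+Cc .$$

This is at most $b_1$ for small $c$. Also,

$$\|E_{k+1}s_k\|^2=\|A^{-1}(t_k-As_k)\|^2\le K^2\max(d_k,d_{k+1})^2\|s_k\|^2\le Cc^2\mu V_k .$$

By (2.7) with $b_1$, inequality (2.5) holds with $b_2$ and $\eta=Cc^2\mu V_k$. For small $c$, Lemma 2.1 therefore gives

$$\tau V_{k+1}\le\tau V_k-\tau L\|p_k\|^2+\kappa V_k/4 .$$

Averaging (2.2) with $\|Tx_k-x^*\|^2\le(1-\mu)d_k^2$, we also get

$$
\begin{aligned}
d_{k+1}^2&\le(1-\mu/2)d_k^2-\kappa V_k/2+2d_k\|p_k\|+(1+\kappa M)\|p_k\|^2\\
&\le(1-\mu/4)d_k^2-\kappa V_k/2+\tau L\|p_k\|^2 .
\end{aligned}
$$

Adding the two estimates gives $W_{k+1}\le(1-\bar c\mu)W_k$. This closes the induction, and the theorem follows on taking $c\le\bar c$. □

*Remark 2.* Chen's local theorem requires $e\le1/3$ and $b\le4(1-3e)/27$, with $e$ measured for $A^{-1}g$. Its hypotheses only compare $x$ with $x^*$. Ours compare pairs of points, and this is what allows Lemma 2.1 to exploit the secant equation.

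## 3. Examples

We begin with a class of problems to which Theorems 2.1–2.3 apply.

*Example 1.* Let $\Pi$ be the projection onto a nonempty closed convex set $\Omega$, and let $G$ be a bounded linear operator with $\langle Gx,x\rangle\ge0$ for all $x$. The solutions of the variational inequality

$$u\in\Omega,\qquad\langle Gu+a,v-u\rangle\ge0\quad(v\in\Omega)$$

are the points $u=\Pi x$ with $F(x)=G\Pi x+a+x-\Pi x=0$. Take $A=(I+G)/(2\alpha)$, $f(x)=Ax$ and $g=F-f$. Then

$$x-Rx/\alpha=(I+G)^{-1}\big((I-G)(2\Pi x-x)-2a\big).$$

Both $(I+G)^{-1}(I-G)$ and $2\Pi-I$ are nonexpansive, so $T$ is $\alpha$-averaged. The exact iteration is the relaxed Douglas–Rachford method (Lions and Mercier (1979)). If a solution exists, Theorem 2.2 allows us to replace $A$ by any $B_0$ with $\|A^{-1}B_0-I\|<(1-\alpha)/2$, corrected by a single secant pair. No symmetry, inner iteration or line search is needed.

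In the remaining examples $A=I$, $g=-T$ and $x^*=0$. Complex spaces are regarded as real ones. We use the numbers $\lambda=1-\alpha+\alpha\exp(i\vartheta)$. Multiplication by $\lambda$ is $\alpha$-averaged, and $|\lambda|^2=1-\kappa|1-\lambda|^2$.

*Example 2 (the update is needed).* We use a plane rotation, the usual obstruction to constant relative errors. Let $H=\mathbb C$, $Tx=\lambda x$ and $B_k\equiv1+ib$, with any $b>0$. Each step multiplies $x_k$ by

$$1-\frac{1-\lambda}{1+ib}=1+\frac{\alpha\vartheta(b+i)}{1+b^2}+O(\vartheta^2).$$

This has modulus greater than $1$ for small $\vartheta>0$.

The next two examples rest on one observation. Given $T$ and a sequence $\{x_k\}$, put $p_k=Tx_k-x_{k+1}$ and $\hat s_k=(I-P_{k-1})s_k$. Suppose that

$$\hat s_k\ne0,\qquad\|p_k\|\le b\|\hat s_k\|\qquad(k\ge k_0).\tag{3.1}$$

Then $E_k=p_k\hat s_k^t/\|\hat s_k\|^2$ satisfies $\|E_k\|\le b$, $E_ks_{k-1}=0$ and $E_ks_k=p_k$. Hence $\{x_k\}_{k\ge k_0}$ is a $b$-secant iteration.

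*Example 3 (the threshold in Theorem 2.1 is sharp).* Let $b<1$ and $2b+\alpha>1$. On $H=\mathbb R\times\mathbb C$ take $T=\operatorname{diag}(1-2\alpha,\lambda)$, $\theta=\arg\lambda$ and

$$x_k=(1+\theta^2)^k\big((-1)^ka,\ \exp(ik\theta)/\theta\big),\qquad a>0 .$$

The passage from $x_k$ to $x_{k+1}$ is a multiple of an isometry commuting with $T$, so $\|p_k\|/\|\hat s_k\|$ does not depend on $k\ge1$. As $\vartheta\to0$, we have $|\lambda|=1+O(\theta^2)$ and

$$s_0\to(-2a,i),\qquad s_1\to(2a,i),\qquad p_1\to(-2(1-\alpha)a,0).$$

Thus $\|p_1\|/\|\hat s_1\|\to\frac12(1-\alpha)\sqrt{1+4a^2}$, which is less than $b$ for small $a$. So (3.1) holds for suitable $a$ and $\vartheta$, while $\|r_k\|$ grows exponentially.

*Example 4 (the loss in the exponent is real).* Let $0<b<1$ and $\gamma=(b/\kappa)^2$. Let $H$ be the complex space $L^2((0,\alpha),\tau^{2\gamma-1}d\tau)$. Let $T$ be multiplication by $\lambda(\tau)$, where $0<\vartheta<\pi$ is determined by $|1-\lambda(\tau)|=\tau$. For the constant function $v=1$ and $j=0,1,2$,

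$$\|R^jT^kv\|^2=\int_0^\alpha(1-\kappa\tau^2)^k\tau^{2j+2\gamma-1}d\tau\sim\tfrac12\Gamma(j+\gamma)(\kappa k)^{-j-\gamma}.\tag{3.2}$$

Take $x_k=k^\gamma T^kv$. Then $p_k=(k^\gamma-(k+1)^\gamma)T^{k+1}v$. By (3.2), up to relative errors $O(k^{-1/2})$ in norm, $s_{k-1}$ equals $-k^\gamma u_k$ and $s_k-s_{k-1}$ equals $k^\gamma Ru_k$, where $u_k=RT^{k-1}v$. These two vectors are asymptotically orthogonal, because $2\langle Ru_k,u_k\rangle=(1+\kappa)\|Ru_k\|^2$ and $\|Ru_k\|/\|u_k\|\to0$. Hence $\|\hat s_k\|\sim k^\gamma\|Ru_k\|$, and

$$\frac{\|p_k\|^2}{\|\hat s_k\|^2}\to\frac{\gamma^2\kappa^2\,\Gamma(\gamma)}{\Gamma(\gamma+2)}=\frac{b^2}{1+\gamma}<b^2 .$$

So (3.1) holds for some $k_0$. By (3.2), $d_k^2$ and $\|r_k\|^2$ have the exact orders $k^\gamma$ and $k^{\gamma-1}$. The best exponent that can replace $q^2$ in Theorem 2.1 thus lies between $\gamma$ and $q^2$. For fixed $\alpha$ and $b\to0$, it equals

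$$\frac{\alpha^2b^2}{(1-\alpha)^2}+O(b^3).$$

The last example concerns (1.1) itself.

**THEOREM 3.1.** *Let $b_1,b_2,\ldots$ be a finite or infinite sequence in $(0,1/8]$. Let $H$ have dimension $3J+1$ if the sequence has $J$ terms, and let $H=\ell^2$ otherwise. There exist a $2/3$-averaged map $T$ with $T0=0$, a unit vector $x_0$, and an operator $E_0$ whose nonzero singular values are the $b_j$, such that (1.1) satisfies*

$$\sup_k\|x_k\|\ge\prod_j(1+b_j^2/4).$$

*In particular, the iterates are unbounded if $\sum b_j^2=\infty$. If the sequence is infinite and constant, then also $\limsup\sqrt k\,\|r_k\|=\infty$.*

PROOF. Take an orthonormal basis consisting of $e_0$ and of $e_j,u_j,u_j'$ for each $j\ge1$. Put

$$x_0=e_0,\qquad w_j=\sqrt{1-b_j^2/4}\;e_j+\tfrac12b_ju_j,\qquad E_0=-\sum_jb_jw_ju_j^t .$$

We prescribe $r_0,r_1,\dots$ successively. They determine $x_k$ and $E_k$ through $(I+E_k)s_k=-r_k$ and $E_{k+1}=E_k(I-P_k)$.

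Call two pairs $(x,r)$ and $(x',r')$ *compatible* if

$$\tfrac43\langle r-r',x-x'\rangle\ge\|r-r'\|^2 .$$

Suppose that $(0,0)$ and all pairs $(x_k,r_k)$ are mutually compatible. Then $0\mapsto0$, $x_k\mapsto x_k-\frac32r_k$ is a well-defined nonexpansive map. By the Kirszbraun–Valentine theorem (Valentine (1945)), it extends to a nonexpansive map $N$ on $H$. The map $T=\frac13I+\frac23N$ then produces the prescribed sequence. This way of realizing an orbit is that of Genel and Lindenstrauss (1975), and the slow turns in Step 1 below are in the spirit of their example and of Hundal (2004).

At any moment of the construction, let $U$ be the intersection of the open half-spaces

$$\{z:\tfrac43\langle r_k,x_k-z\rangle>\|r_k\|^2\}$$

over the finitely many pairs chosen so far. By continuity:

$(*)$ If $Z\subset U$ is compact, then every pair $(z,r)$ with $z\in Z$ and $\|r\|$ sufficiently small is compatible with all pairs chosen so far.

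Let $H_{j-1}$ be the span of $e_0$ and of $e_i,u_i,u_i'$ for $1\le i<j$. Before stage $j$ we require the following.

- The current point $x\ne0$ and all vectors of the earlier pairs lie in $H_{j-1}$.
- Both $0$ and $x$ lie in $U$.
- The current error operator is $-\sum_{i\ge j}b_iw_iu_i^t$.

These conditions hold for $j=1$. Stage $j$ restores them for $j+1$ and multiplies $\|x\|$ by at least $1+b_j^2/4$. Since $0$ always remains in $U$, every pair is compatible with $(0,0)$.

*Step 1: turning toward $e_j$.* In the plane of $x$ and $e_j$, use polar coordinates in which $x$ has angle $0$ and $e_j$ has angle $\pi/2$. For a large integer $n$, let $\phi=\pi/(2n)$, and let $z_l$ have angle $l\phi$ and radius $\|x\|\cos^l\phi$, for $0\le l\le n$. Then $z_l\perp z_{l-1}-z_l$. We traverse the edge from $z_{l-1}$ to $z_l$ in $n_l$ steps, with the constant value $r=(z_{l-1}-z_l)/n_l$. This vector is orthogonal to $u_i$ for $i\ge j$, so $s=-r$ and the error operator does not change.

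Pairs on the same edge are compatible. Their points have the form $z_l+\xi r$ with $\xi\ge1$, so their half-spaces contain $\{z:\langle r,z\rangle\le0\}$. This set includes $0$, all later edges, and the ray $[0,\infty)e_j$.

At the beginning of the stage, $U$ contains $[0,x]+H_{j-1}^\perp$, and hence the whole polygon. By $(*)$, all pairs are compatible if $n_1,n_2,\dots$ are chosen large enough in turn. We arrive at $de_j$, where $d=\|x\|\cos^n\phi$ is as close to $\|x\|$ as we wish, and now

$$U\supset[0,\infty)e_j+\operatorname{span}\{u_j,u_j'\}.\tag{3.3}$$

*Step 2: a spiral.* We drop the index $j$ and restart the counter $k$ at $0$. Let $X$ be the plane orthogonal to $w$ in $\operatorname{span}\{e,u,u'\}$, identified with $\mathbb C$. We write $x_k=h_kw+y_k$ with $y_k\in X$. Initially

$$h_0=d\sqrt{1-b^2/4},\qquad \rho:=\|y_0\|=bd/2.$$

Let $0<t\le1/2$ and $\varepsilon=b^2t^2\rho/40$. Define $y_{k+1}=0$ if $\|y_k\|\le\varepsilon$, and otherwise define $y_{k+1}$ by

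$$y_k=(1+it)y_{k+1}+\varepsilon y_{k+1}/\|y_{k+1}\| .$$

We prescribe $r_k=y_k-y_{k+1}$ until $y_k=0$. This takes finitely many steps, since each step but the last reduces $\|y_k\|$ by at least $\varepsilon$. The map $y_k\mapsto y_{k+1}$ is the resolvent of the monotone operator $y\mapsto ity+\varepsilon\,\partial\|y\|$, so it is firmly nonexpansive. As all $r_k$ lie in $X$, the pairs of this step are mutually compatible. Moreover,

$$\langle r_k,y_k\rangle=\|r_k\|^2+\varepsilon\|y_{k+1}\|,\qquad\sum_{k\ge l}\|r_k\|^2\le\|y_l\|^2 .\tag{3.4}$$

In particular, the new half-spaces contain $X^\perp$.

During this step only the $j$-th term of the error operator changes. It equals $bwv_k^t$, where $v_0=-u$. With $\omega_k=\langle v_k,s_k\rangle$,

$$s_k=-r_k-b\omega_kw,\qquad v_{k+1}=v_k-\omega_ks_k/\|s_k\|^2,\qquad h_{k+1}=h_k-b\omega_k .$$

Each step decreases $\|v_k\|^2$ by $\omega_k^2/\|s_k\|^2$ and increases $\langle v_k,w\rangle$ by $b$ times this amount. Hence

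$$\sum_k\frac{\omega_k^2}{\|s_k\|^2}\le1,\qquad\langle v_k,w\rangle+b\|v_k\|^2=\frac b2 .\tag{3.5}$$

Also $(1-b^2)\|s_k\|^2\le\|r_k\|^2\le\|s_k\|^2$. By (3.4), (3.5) and the Cauchy–Schwarz inequality,

$$\sum_{k\ge l}|\omega_k|\le1.01\,\|y_l\|\qquad(l\ge0).\tag{3.6}$$

Thus, whatever $t$ is, all points lie in the compact set

$$Z=\{hw+y:\ |h-h_0|\le\rho,\ y\in X,\ \|y\|\le\rho\}.$$

Its points are within distance $3\rho<d$ of $de$, so $Z$ lies in the set on the right of (3.3). Since $\|r_k\|\le t\rho+\varepsilon$, property $(*)$ gives compatibility with all earlier pairs when $t$ is small.

We now estimate the drift along $w$. Put $m_k=\langle v_k,y_k\rangle$, so that $m_0=\rho\sqrt{1-b^2/4}\ge0.99\rho$. From $y_{k+1}=y_k+s_k+b\omega_kw$ and $v_{k+1}\perp s_k$,

$$m_{k+1}-m_k=\omega_k\chi_k,\qquad\chi_k=\frac{\|r_k\|^2+\varepsilon\|y_{k+1}\|}{\|s_k\|^2}+b\langle v_{k+1},w\rangle .$$

Let $l$ be the first index with $\|y_{l+1}\|\le\rho/40$. Then $|m_l|\le\|y_l\|\le\rho/20$. For $k<l$ we have

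$$\varepsilon\|y_{k+1}\|\le b^2t^2\|y_{k+1}\|^2\le b^2\|r_k\|^2,$$

and $|\langle v_{k+1},w\rangle|\le b/2$ by (3.5). Hence $|\chi_k-1|\le2b^2\le1/32$ for $k<l$. By (3.6),

$$-\sum_k\omega_k=m_0-m_l+\sum_{k<l}\omega_k(\chi_k-1)-\sum_{k\ge l}\omega_k\ge0.85\rho .$$

The spiral therefore ends at a point $hw\in U$ with

$$h\ge d(1-b^2/7)+0.85\,b\rho\ge d\,(1+0.28\,b^2).$$

*Step 3: erasing the $j$-th term.* Let $v$ be the final value of $v_k$; it is nonzero by (3.5). At $hw$ we prescribe $r=\sigma(v+b\|v\|^2w)$, with $\sigma>0$ small. Then $s=-\sigma v$, and the update replaces $v$ by $0$.

For small $\sigma$, the new pair is compatible with the earlier ones by $(*)$, and $hw+s$ lies in their half-spaces. By (3.5), $\langle r,hw\rangle=\sigma hb/2$, while $\|r\|^2=O(\sigma^2)$. So the new half-space contains $0$. It also contains $hw+s$. Indeed, $\|p\|\le b\|s\|$ gives $\|p\|\le\|r\|/7$, and so

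$$\tfrac43\langle r,-s\rangle=\tfrac43\langle r,r+p\rangle\ge\tfrac87\|r\|^2 .$$

With $n$ large and $\sigma$ small, the stage multiplies the norm of the current point by at least $1+b^2/4$. This completes the induction and proves the first assertion.

For the last assertion, note that $\|y_k\|-\|y_{k+1}\|\le t^2\rho$ in Step 2. For $k'=\lfloor1/(2t^2)\rfloor\ge1/(4t^2)$ we thus have $\|y_{k'}\|\ge\rho/2$ and $\|r_{k'-1}\|\ge t\rho/2$. In the original numbering this residual has an index $k\ge k'$, so $\sqrt k\,\|r_k\|\ge\rho/4=bd/8$. If $b$ is the same in all stages, this tends to infinity. □

*Remark 3.* Let $\alpha=2/3$ and $\|E_0\|\le b\le1/8$. In $R^n$ the iteration (1.1) always converges on solvable problems. By Theorems 2.3 and 3.1, however, the worst value of $\sup_kd_k/d_0$ lies between

$$(1+b^2/4)^{\lfloor(n-1)/3\rfloor}\quad\text{and}\quad\exp(3nb^2).$$

With memory one, it is bounded independently of $n$. In $\ell^2$, even a compact $E_0$ of arbitrarily small norm can send the iterates of (1.1) arbitrarily far away, while their residuals tend to zero by Theorem 2.1.

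*Remark 4.* Examples 3 and 4 prove sharpness for the class of all $b$-secant iterations. For the particular update (1.1), Theorem 3.1 rules out bounded iterates and the rate $O(k^{-1/2})$ in general. It does not determine the best exponent or the best threshold for that update.
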